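# THE NUMBER OF REGULAR SOLUTION BRANCHES IN DEGENERATE PARAMETRIC NONLINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A path of local minimizers of a parametric nonlinear program can split at a point where the second-order sufficient condition holds. Predictor-corrector methods look for the outgoing paths by running through subsets of the $m$ active constraints. We determine how the largest possible number of regular branches, those that are nondegenerate at the natural scale, grows with the number $n$ of variables. The answer depends on the corank $k$ of the active constraint Jacobian. If $k\le1$, there are at most $5\cdot2^m$ regular branches. For fixed $m\ge k\ge2$, the maximum is $\Theta(n^k)$. This order is attained with quadratic data, a single active set, second-order sufficiency on a relatively open set of multipliers and, whenever $m>k$, the Mangasarian-Fromovitz condition.

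The main step concerns quadratic programs. For $k\ge2$ and $n\ge6k$, a quadratic function on an intersection of $k$ ellipsoids in $\mathbb R^n$ can have $(n/(5k))^k$ nondegenerate local minimizers, and never has more than $(9n/k)^k$. The Celis-Dennis-Tapia subproblem, with two ellipsoids, can have $n^2/8-O(n)$.

**Key words.** Parametric nonlinear programming, degenerate constraints, nonunique multipliers, bifurcation, predictor-corrector methods, quadratically constrained quadratic programming, CDT subproblem.

**AMS subject classifications.** 90C31, 90C20, 90C26, 90C30, 14P25

## 1. Introduction

In model predictive control and in engineering design, a nonlinear program is often solved by continuing a known solution along a homotopy. Under strong regularity there is one path to follow. Under weaker assumptions the path can split, and the method has to determine which continuations are available.

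Kungurtsev and Diehl [12] proposed an SQP method for this situation that requires no constraint qualification. It generates multipliers and predictor steps from subsets of the active constraints, and they suggest that all solution paths can be traced by applying it recursively. The number of candidates in such a scheme depends only on the number of active constraints. We show that the number of paths can grow with the number of variables as well, and we find the exact order of growth for regular paths.

The problem under study is
$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x,t)\qquad\text{subject to}\quad c(x,t)\ge0, \tag{1.1}
$$
where $c$ has $m$ components and $t\ge0$. We write $J(x,t)$ for the Jacobian of $c$ with respect to $x$, $L(x,y,t)=f(x,t)-y^Tc(x,t)$ for the Lagrangian, and $H(x,y,t)$ for its Hessian with respect to $x$. A pair $(x,y)$ is a *KKT pair* if $\nabla_xL=0$, $c\ge0$, $y\ge0$ and $y^Tc=0$. The Mangasarian-Fromovitz constraint qualification (MFCQ) holds if some $d$ satisfies $\nabla_xc_i^Td>0$ for all active $i$.

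**Definition 1.1. (Second-order sufficient condition (SOSC))** *A KKT pair satisfies the SOSC if $d^THd>0$ for every $d\ne0$ such that $\nabla_xc_i^Td\ge0$ for all active $i$, with equality whenever $y_i>0$.*

**Definition 1.2. (Nondegenerate minimizer)** *A KKT point is a nondegenerate minimizer if the active constraint gradients are linearly independent, the active inequalities have positive multipliers, and the Hessian of the Lagrangian is positive definite on the null space of the active gradients. We use the same term for problems with equality constraints.*

A nondegenerate minimizer is a strict local minimizer. Constraints that are inactive at the branch point play no role near it, so we omit them.

**Assumption 1.1.** *The functions $f$ and $c$ are twice continuously differentiable near $(x^*,0)$, and $c(x^*,0)=0$.*

The *corank* at $x^*$ is
$$
k=m-\operatorname{rank}J(x^*,0).
$$
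It bounds the dimension of the multiplier set.

**Definition 1.3. (Regular branch)** *A regular branch is a continuous curve $(x(t),y(t))$, $0\le t<\epsilon$, with $x(0)=x^*$ and $x$ differentiable from the right at $0$, that has the following property. There are an index set $\mathcal A$ and a constant $\kappa>0$ such that, for $0<t<\epsilon$, the point $x(t)$ is a nondegenerate minimizer of (1.1) with multiplier $y(t)$ and active set $\mathcal A$, and*
$$
\begin{aligned}
\|J_{\mathcal A}(x(t),t)^Tu\|&\ge\kappa t\|u\| &&\text{for all }u,\\
d^TH(x(t),y(t),t)d&\ge\kappa\|d\|^2 &&\text{for all }d\in\ker J_{\mathcal A}(x(t),t).
\end{aligned}\tag{1.2}
$$
*Branches that agree for small $t$ are identified.*

If the gradients indexed by $\mathcal A$ are dependent at $x^*$, the smallest singular value of $J_{\mathcal A}$ along the branch is $O(t)$. Thus (1.2) asks for the best order of conditioning that is possible.

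**Theorem 1.1.** *Let Assumption 1.1 hold.*

*(a) If $k\le1$, at most $5\cdot2^m$ regular branches leave $x^*$.*

*(b) If $n\ge2k$, at most $2^{m+k}\binom nk$ regular branches leave $x^*$.*

*(c) Let $2\le k\le m$ and $\nu:=n-m+k\ge6k$. There is a problem (1.1) of corank $k$, with polynomial data of degree at most two, that has at least $(\nu/(5k))^k$ regular branches. All $m$ constraints are active on each of them. The point $x^*$ is the only KKT point at $t=0$, the SOSC holds there for a nonempty relatively open set of multipliers, and the MFCQ holds if $m>k$.*

For fixed $m\ge k\ge2$ the maximum number of regular branches is therefore $\Theta(n^k)$. Part (c) follows from a result on problems without a parameter.

**Theorem 1.2.** *Let $k\ge2$ and $n\ge6k$. There are quadratic functions $q_0,\dots,q_k$ on $\mathbb R^n$, with $q_1,\dots,q_k$ strictly concave, such that*
$$
\text{minimize}\quad q_0(x)\qquad\text{subject to}\quad q_i(x)\ge0,\quad i=1,\dots,k, \tag{1.3}
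$$
*has at least $(n/(5k))^k$ nondegenerate minimizers at which every constraint is active. No problem (1.3) with quadratic data has more than $(9n/k)^k$ nondegenerate minimizers.*

*For $k=2$ and $n\ge2N+1$ with $N\ge3$, the lower bound can be taken to be $\lfloor(N^2-1)/2\rfloor$.*

The remainder of this section discusses related results. Section 2 derives the problem that determines the tangent of a regular branch, and Section 3 proves the upper bounds. Section 4 contains the construction for two quadratic constraints, and Section 5 extends it to any larger number. Section 6 returns to the parametric problem, and Section 7 lists some open questions.

### 1.1. Previous work

If the MFCQ holds and the strong form of the SOSC holds for every multiplier, the solution path is locally unique [10]. Ralph and Dempe [17] compute its directional derivative under an additional constant rank condition. Path-following methods that allow nonunique multipliers under such rank conditions are given in [13, 11]. Izmailov [8] studies the sensitivity of KKT pairs when the multipliers are not unique.

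In generic one-parameter families the corank is at most one [9]. Larger coranks come from structure, such as redundant or complementarity constraints. The rescaled problem in Section 2 is a version of the second-order auxiliary problems of perturbation analysis [4].

For quadratic programs with linear constraints, each active set carries at most one strict local minimizer. Bomze, Schachinger and Ullrich [3] give lower bounds that are exponential in the number of constraints.

For a single ball constraint, Martínez [14] proved that there is at most one local minimizer that is not global. Extensions to one general quadratic constraint appear in [19]. The problem with two ellipsoids was introduced by Celis, Dennis and Tapia [5] as an SQP subproblem. For a fixed number of quadratic constraints, polynomial-time algorithms go back to Barvinok [1] and Bienstock [2]. The method of [18] for two constraints enumerates the KKT multipliers. The generic number of complex KKT points is given by Nie and Ranestad [16], and our upper bound for $k\ge2$ rests on that count. We know of no earlier matching lower bound for local minimizers.

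The closest result comes from real algebraic geometry. Degtyarev, Itenberg and Kharlamov [6] proved that the largest number of connected components of a regular intersection of three quadrics in $\mathbb{RP}^n$ lies between $n^2/4+O(n)$ and $3n^2/8+O(n)$. Their proof uses determinantal representations of plane curves. That theorem suggested the exponent in our case $k=2$. Our construction is different, has convex constraints, and extends to every $k\ge2$. The general device of perturbing a degenerate configuration is classical in that subject.

**Contribution:** We show that, for any fixed $k\ge2$, the local minimizers of a quadratic function on $k$ ellipsoids can be as numerous as the complex KKT points, up to a constant factor. From this we obtain the exact order of the number of regular branches of (1.1), with a threshold between corank one and corank two.

### 1.2. Notation

All norms are Euclidean. A subscript $\mathcal A$ selects components or rows. For $z\in\mathbb C^N$, the conjugate transpose is $z^H$, and $\mathbb C^N$ is regarded as a real vector space. Throughout, $D=\operatorname{diag}(1,2,\dots,N)$. For a function $\phi(x,t)$, the expression $\phi''[d]$ denotes its second derivative at $(x^*,0)$ in the direction $(d,1)$.

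## 2. Predictors at a degenerate point

Take $x^*=0$, and fix a set $\mathcal A$ that is the active set of some regular branch. In this section $c$, $y$ and $J$ contain only the components in $\mathcal A$, and $J_0=J(0,0)$.

Let the columns of $Z$ and $W$ be orthonormal bases of $\operatorname{range}J_0$ and $\ker J_0^T$. The number $j$ of columns of $W$ is at most $k$. Letting $t\to0$ in the stationarity condition along the branch shows that $\nabla_xf(0,0)=J_0^T\bar y$ for some $\bar y$, which we fix. Differentiating $c(x(t),t)=0$ at $t=0$ shows that $W^T\partial_tc(0,0)=0$.

Consider the problem
$$
\begin{aligned}
\underset{d\in\mathbb R^n}{\text{minimize}}\quad&\tfrac12(f-\bar y^Tc)''[d]\\
\text{subject to}\quad&Z^T\bigl(J_0d+\partial_tc(0,0)\bigr)=0,\qquad\tfrac12W^Tc''[d]=0.
\end{aligned}\tag{2.1}
$$
If $\xi$ is the multiplier of the quadratic constraints, then stationarity and the linear constraints are the usual linear predictor equations for the multiplier $\bar y+W\xi$. The $j$ quadratic constraints are additional conditions, and they restrict the multipliers from which a branch can start.

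**Proposition 2.1.** *The tangent $x'(0)$ of a regular branch with active set $\mathcal A$ is a nondegenerate minimizer of (2.1). Distinct regular branches with active set $\mathcal A$ have distinct tangents.*

**Proof.** For $t>0$ define
$$
\begin{aligned}
F_t(d)&=t^{-2}\bigl(L(td,\bar y,t)-L(0,\bar y,0)-t\,\partial_tL(0,\bar y,0)\bigr),\\
G_t(d)&=t^{-1}Z^Tc(td,t),\\
K_t(d)&=t^{-2}W^Tc(td,t).
\end{aligned}
$$
By Taylor's theorem, as $t\to0$ these functions converge to the objective $F_0$ and the constraint functions $G_0,K_0$ of (2.1). The convergence is locally uniform and includes the first two derivatives in $d$.

Given a branch, write $x(t)=td(t)$ and $y(t)=\bar y+tZ\eta(t)+W\xi(t)$. Then $(d,\eta,\xi)(t)$ solves the KKT equations of
$$
\text{minimize}\quad F_t(d)\qquad\text{subject to}\quad G_t(d)=0,\quad K_t(d)=0. \tag{2.2}
$$
The Hessian of the Lagrangian of (2.2) there is $H(x(t),y(t),t)$, and $d(t)\to x'(0)$.

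Let $R_t$ be the constraint Jacobian of (2.2) at $d(t)$, and let $R_0$ be its limit. By (1.2),
$$
\|R_t^T(\eta,\xi)\|=\|J(x(t),t)^T(Z\eta+t^{-1}W\xi)\|\ge\kappa\|\xi\|
$$
for all $(\eta,\xi)$. So $R_0^T(\eta,\xi)=0$ implies $\xi=0$, then $J_0^TZ\eta=0$, and hence $\eta=0$. Thus $R_0$ has full row rank.

It follows that $(\eta,\xi)(t)$ converges to the unique multiplier of (2.1) at $x'(0)$. It also follows that $\ker R_t=\ker J(x(t),t)$ converges to $\ker R_0$, so the second inequality in (1.2) passes to the limit. This proves the first assertion.

The Jacobian of the KKT equations of (2.1) at a nondegenerate minimizer is nonsingular. Hence, for small $t$, the KKT equations of (2.2) have at most one solution in a fixed neighborhood of that primal-dual point. Two branches with the same tangent therefore coincide for small $t$. ∎

## 3. Upper bounds

After its linear constraints are eliminated, (2.1) takes the form
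$$
\underset{x\in\mathbb R^p}{\text{minimize}}\quad q_0(x)\qquad\text{subject to}\quad q_1(x)=\dots=q_j(x)=0, \tag{3.1}
$$
with quadratic functions $q_i$ and $p\le n$. The following bound is known [16].

**Lemma 3.1.** *Problem (3.1) has at most $2^j\binom pj$ nondegenerate minimizers.*

**Proof.** Each one gives an isolated complex solution $(x,\lambda)$ of the KKT equations. There are $p$ equations of bidegree at most $(1,1)$ in $(x,\lambda)$, and $j$ of bidegree at most $(2,0)$. By the multihomogeneous Bézout theorem [15], the number of isolated solutions is at most the coefficient of $\alpha^p\beta^j$ in $(\alpha+\beta)^p(2\alpha)^j$. ∎

For one constraint, the number of minimizers does not grow with the dimension. We give a direct proof, since we need this without any definiteness assumption.

**Lemma 3.2.** *If $j=1$, problem (3.1) has at most five nondegenerate minimizers.*

**Proof.** For a nondegenerate minimizer $x_a$ with multiplier $\lambda_a$, put $g_a=\nabla q_1(x_a)$ and $H_a=\nabla^2q_0-\lambda_a\nabla^2q_1$. For two distinct minimizers, Taylor's formula gives
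$$
p_{ab}:=g_a^T(x_b-x_a)=-\tfrac12(x_b-x_a)^T\nabla^2q_1\,(x_b-x_a)=p_{ba}.
$$
The line through $x_a$ and $x_b$ is not contained in the feasible set, because a quadratic in one variable cannot have two strict local minimizers. Hence $p_{ab}\ne0$, and no three of the minimizers are collinear.

Suppose there are six minimizers. Every two-coloring of the edges of the complete graph on six vertices contains a monochromatic triangle. So there are $a,b,c$ for which $p_{ab},p_{ac},p_{bc}$ have the same sign. Replacing $q_1$ by $-q_1$ if necessary, we may take them positive. Label the three points so that $\lambda_a$ is the smallest multiplier.

Put $\mu_b=\lambda_b-\lambda_a\ge0$ and $\delta_b=x_b-x_a$, and define $\mu_c,\delta_c$ in the same way. Subtracting the stationarity conditions gives $H_a\delta_b=\mu_bg_b$. Consequently
$$
\delta_b^TH_a\delta_b=-\mu_bp_{ab},\qquad
\delta_c^TH_a\delta_b=\mu_b(p_{bc}-p_{ab})\ge-\mu_bp_{ab}.
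$$
The same relations hold with $b$ and $c$ exchanged. Therefore
$$
-\delta_c^TH_a\delta_b\le\min(\mu_bp_{ab},\mu_cp_{ac})\le\sqrt{\mu_b\mu_cp_{ab}p_{ac}}.
$$
The vector $u=\delta_b/p_{ab}-\delta_c/p_{ac}$ is nonzero and satisfies $g_a^Tu=0$. But
$$
u^TH_au\le-\Bigl(\sqrt{\mu_b/p_{ab}}-\sqrt{\mu_c/p_{ac}}\Bigr)^2\le0,
$$
which contradicts nondegeneracy at $x_a$. ∎

**Proof of Theorem 1.1(a), (b).** There are $2^m$ sets $\mathcal A$. By Proposition 2.1 and the two lemmas, each carries at most five regular branches if $k\le1$. If $n\ge2k$, each carries at most $\max_{j\le k}2^j\binom nj=2^k\binom nk$. ∎

Applying Lemma 3.1 to each active set of (1.3) also gives the upper bound in Theorem 1.2:
$$
\sum_{j=0}^k\binom kj2^j\binom nj\le3^k\binom nk\le\Bigl(\frac{3en}k\Bigr)^k\le\Bigl(\frac{9n}k\Bigr)^k.
$$

## 4. Problems with two quadratic constraints

We first construct a problem in $2N+1$ variables whose minimizers form a curve. Quadratic functions restricted to this curve span a space of dimension at least $N^2$. A small quadratic perturbation of the objective can therefore change sign about $N^2$ times along the curve, and this produces the isolated minimizers.

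### 4.1. Wells

The construction is simplest in one affine chart, while the constraints become ellipsoids in another. We therefore use a notion that does not depend on the chart.

Let $Q_0,\dots,Q_k$ be quadratic forms on a real vector space $V$ of dimension $n+1$. Their signs are well defined on the projective space $\mathbb P(V)$. Let $\mathcal F\subset\mathbb P(V)$ be the common zero set of $Q_1,\dots,Q_k$.

**Definition 4.1. (Wells and systems)** *An open set $O\subset\mathbb P(V)$ is a well if*

- *(W1) the differentials of $Q_1,\dots,Q_k$ are linearly independent on $\mathcal F\cap\overline O$,*
- *(W2) $Q_0>0$ on $\mathcal F\cap\partial O$, and*
- *(W3) $Q_0<0$ at some point of $\mathcal F\cap O$.*

*The forms and a nonzero linear functional $\pi$ on $V$ constitute an $(n,k,M)$-system if some linear combination of $Q_1,\dots,Q_k$ is positive definite on $\ker\pi$, and there are $M$ disjoint wells whose closures do not meet $\{\pi=0\}$.*

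For a bounded open subset of any affine chart, (W1)–(W3) can be checked in that chart. For (W1) this follows from Euler's identity, since $dQ_i(v)v=2Q_i(v)=0$ on $\mathcal F$.

**Lemma 4.1.** *If an $(n,k,M)$-system exists, then some problem (3.1) with $n$ variables and $k$ constraints has at least $M$ nondegenerate minimizers, and a linear combination of its constraints has a positive definite Hessian.*

**Proof.** Let $q_i$ be the restriction of $Q_i$ to the chart $\pi=1$. The statement about the Hessian is part of the definition, and the wells are bounded in this chart.

Conditions (W2) and (W3) remain true when a sufficiently small linear function is added to $q_0$. The minimum of the new objective over the compact set $\mathcal F\cap\overline O$ is then attained in $O$, for every well $O$.

By Sard's theorem, for almost every added linear function the objective has only nondegenerate critical points on the manifold of feasible points with independent constraint gradients [7, Chapter 1, §7]. For such a choice, the minimizers in the wells are nondegenerate. ∎

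### 4.2. A curve of minimizers

Fix $N\ge3$, and let $a=r(1,\dots,1)^T\in\mathbb R^N$ with $r>0$ and $\|a\|\le1/2$. On $V=\mathbb C^N\times\mathbb R\times\mathbb R$, with elements $(z,z_0,s)$, define the real-linear maps
$$
w=Dz+z_0a,\qquad\ell=\operatorname{Im}(z^Ha),
$$
and the quadratic forms
$$
Q_1=\|z\|^2-z_0^2,\qquad Q_2=\|w\|^2-\ell^2-s^2,\qquad P=z_0s-\operatorname{Re}(z^Hw). \tag{4.1}
$$
For $\zeta\in\mathbb C\setminus\{1,\dots,N\}$, put $z(\zeta)=(\zeta I-D)^{-1}a$.

**Lemma 4.2.**

*(a) The form $Q_2-\frac14Q_1$ is positive definite on $\{s=0\}$.*

*(b) Suppose $Q_1=Q_2=0$, $z_0=1$ and $s>0$, and put $\zeta=z^Hw$. Then $\frac12\le s\le N+\frac12$, the differentials of $Q_1,Q_2$ are independent, and $P\ge0$. Moreover, $P=0$ if and only if $z=z(\zeta)$.*

*(c) Every $\zeta$ with $\|z(\zeta)\|=1$ arises from a point as in (b) with $P=0$.*

**Proof.** (a) We have $z=D^{-1}(w-z_0a)$. Since $a^TD^{-1}a$ is real, $\ell=\operatorname{Im}(w^HD^{-1}a)$. Hence $\ell^2\le\|w\|^2/4$ and $\|z\|^2\le2\|w\|^2+z_0^2/2$. For $s=0$ this gives
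$$
Q_2-\tfrac14Q_1\ge\tfrac14\|w\|^2+\tfrac18z_0^2,
$$
and the map $(z,z_0)\mapsto(w,z_0)$ is invertible.

(b) Here $\|z\|=1$. Since $z^HDz$ is real and at least $1$, we have $\operatorname{Im}\zeta=\ell$ and $\operatorname{Re}\zeta\ge1/2$. Also $\|w\|^2=\|w-\zeta z\|^2+|\zeta|^2$, so the equation $Q_2=0$ reads
$$
s^2=(\operatorname{Re}\zeta)^2+\|w-\zeta z\|^2.
$$
Thus $\frac12\le\operatorname{Re}\zeta\le s\le\|w\|\le N+\frac12$. The value $P=s-\operatorname{Re}\zeta$ is nonnegative, and it vanishes exactly when $w=\zeta z$, that is, when $(\zeta I-D)z=a$. The differentials are independent because $dQ_1\ne0$, $\partial_sQ_1=0$ and $\partial_sQ_2\ne0$.

(c) Take $z=z(\zeta)$, $z_0=1$ and $s=\operatorname{Re}\zeta$. Then $w=\zeta z$ and $z^Hw=\zeta$, and the identities in (b) apply. ∎

### 4.3. Perturbing the objective

Consider the rational function
$$
h(\zeta)=\zeta+\sum_{j=1}^N\frac{r^2}{\zeta-j}.
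$$
It satisfies $\operatorname{Im}h(\zeta)=(1-\|z(\zeta)\|^2)\operatorname{Im}\zeta$. Therefore
$$
\|z(\zeta)\|=1\iff h(\zeta)\in\mathbb R,\qquad\text{for }\zeta\notin\mathbb R. \tag{4.2}
$$

The function $h$ has degree $N+1$, with simple poles at $1,\dots,N$ and $\infty$. The numerator of $h'$ has degree $2N$. Substituting $\zeta=j+r\xi$ gives $h'=1-\xi^{-2}+O(r^2)$ near $\xi=\pm1$. So, for small $r$, the critical points of $h$ are $2N$ simple real points $j\pm r+O(r^3)$. The critical values $j\pm2r+O(r^2)$ are distinct. We fix such an $r$.

A loop around one critical value then exchanges exactly two branches of $h^{-1}$. The monodromy group of $h$ is transitive and generated by these transpositions, so it is the full symmetric group on the $N+1$ branches.

Along the ray $\zeta=1+i\gamma$, $\gamma>0$, the norm $\|z(\zeta)\|$ decreases from $\infty$ to $0$. Choose $\zeta_0$ on this ray with $\|z(\zeta_0)\|=1$. Since $h'(\zeta_0)\ne0$, there are an open disc $\Delta$ centered at the real number $h(\zeta_0)$ and a holomorphic branch $g$ of $h^{-1}$ on $\Delta$ with values in the upper half-plane. For a Hermitian $N\times N$ matrix $B$, define
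$$
\beta_B(u)=z(g(u))^HB\,z(g(u)),\qquad u\in\Delta\cap\mathbb R.
$$

**Lemma 4.3.** *The functions $\beta_B$ form a real vector space of dimension $N^2$.*

**Proof.** We show that $\beta_B\equiv0$ implies $B=0$. Put
$$
\Phi(\omega,\zeta)=\sum_{j,l=1}^N\frac{B_{jl}}{(\omega-j)(\zeta-l)}.
$$
The function $\tilde g(u)=\overline{g(\bar u)}$ is a branch of $h^{-1}$ on $\Delta$ different from $g$. For real $u$ we have $\beta_B(u)=r^2\Phi(\tilde g(u),g(u))$. So $\Phi(\tilde g,g)$ vanishes on $\Delta$ by the identity theorem.

Choose a smaller disc in $\Delta$ that contains no critical value. Analytic continuation along loops carries $(\tilde g,g)$ to every ordered pair of distinct branches on this disc. Hence $\Phi$ vanishes on every such pair.

Fix $u$ in the smaller disc, and let $\zeta=g(u)$. The rational function $\omega\mapsto\Phi(\omega,\zeta)$ vanishes at the other $N$ points of $h^{-1}(u)$. Its numerator has degree at most $N-1$, so it vanishes identically. Its residues give $\sum_lB_{jl}/(\zeta-l)=0$ for each $j$. This holds for an open set of $\zeta$, and therefore $B=0$. ∎

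**Proposition 4.1.** *For every $N\ge3$ there is a $\bigl(2N+1,\,2,\,\lfloor(N^2-1)/2\rfloor\bigr)$-system.*

**Proof.** Point evaluations span the dual of any finite-dimensional space of functions. By Lemma 4.3 there are thus points $u_1<\dots<u_{N^2}$ in $\Delta\cap\mathbb R$ at which the values of $\beta_B$ can be prescribed freely. Choose $B$ with $\beta_B(u_i)=(-1)^{i+1}$. Take $Q_1,Q_2$ from (4.1), and set
$$
Q_0=P+\varepsilon z^HBz,\qquad\pi=s.
$$
The definiteness requirement holds by Lemma 4.2(a).

For each even $i<N^2$, let $\Delta_i$ be the open disc with diameter $(u_{i-1},u_{i+1})$. These $\lfloor(N^2-1)/2\rfloor$ discs are disjoint, and their closures lie in $\Delta$. In the chart $z_0=1$ define
$$
O_i=\bigl\{(z,s):\ \|z\|<2,\ \ \tfrac14<s<N+1,\ \ z^Hw\in g(\Delta_i)\bigr\}.
$$
These sets are open, bounded and disjoint, and their closures miss $\{s=0\}$. Lemma 4.2(b) gives (W1). By (4.2) and Lemma 4.2(c), $O_i$ contains a feasible point with $z=z(g(u_i))$ and $P=0$. There $Q_0=-\varepsilon$, so (W3) holds for every $\varepsilon>0$.

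On the compact set $\mathcal F\cap\partial O_i$ we have $z^Hw\in g(\partial\Delta_i)$ and $P\ge0$. If $P=0$ at such a point, then $h(z^Hw)$ is real by Lemma 4.2(b) and (4.2). It must then equal $u_{i-1}$ or $u_{i+1}$, and so $z^HBz=1$.

Thus $P$ is bounded below by a positive constant on the part of $\mathcal F\cap\partial O_i$ where $z^HBz\le0$. Condition (W2) follows, for all $i$, once $\varepsilon>0$ is small enough. ∎

## 5. Problems with more constraints

Sums of independent copies of the previous construction handle every even $k$. For odd $k$ we need to gain a factor of order $n$ from a single additional constraint.

### 5.1. Adding one constraint

**Proposition 5.1.** *If there is an $(n,k,M)$-system with $M\ge1$, then for every $N\ge1$ there is a $(2n+N,\,k+1,\,MN)$-system.*

**Proof.** An invertible recombination of the constraints does not change the wells. So we may assume that $Q_1$ is positive definite on $\ker\pi$. It has a zero with nonzero differential, and hence takes negative values. Completing the square gives coordinates $(x,x_0)$ with $x_0=\pi$ and $Q_1=\|x\|^2-x_0^2$.

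Let $V'$ consist of all $(x,x_0,x',\theta,\tau)$ with $x'\in\mathbb R^n$, $\theta\in\mathbb R$, $\tau\in\mathbb R^N$ and $\sum_j\tau_j=x_0$. Its dimension is $2n+N+1$. For $\delta,\rho>0$ define
$$
\begin{aligned}
Q_1'&=\|x\|^2+\delta^2\|\tau\|^2-x_0^2,\\
Q_i'&=Q_i(x,x_0),\qquad 2\le i\le k,\\
Q_{k+1}'&=\|x'\|^2+\delta^2\|D\tau\|^2-\theta^2,\\
S&=x_0\theta-x^Tx'-\delta^2\tau^TD\tau,\\
Q_0'&=Q_0(x,x_0)+\rho\,\delta^{-2}S,
\end{aligned}
$$
and let $\pi'=\theta$. Since $x_0^2\le N\|\tau\|^2$, the form $Q'_{k+1}+\gamma Q'_1$ is positive definite on $\ker\pi'$ whenever $0<\gamma<\delta^2/N$.

To find the wells, work in the chart $x_0=1$ with $\theta>0$, and substitute $x'=\theta x+\delta v$. The last constraint may be replaced by
$$
\delta^{-1}(Q'_{k+1}-\theta^2Q'_1)=2\theta x^Tv+\delta\bigl(\|v\|^2+\|D\tau\|^2-\theta^2\|\tau\|^2\bigr)=0. \tag{5.1}
$$
This changes neither the feasible set nor the rank of the constraint Jacobian on it. Direct expansion also gives
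$$
Q'_{k+1}+2\theta S+\theta^2Q'_1=\delta^2\bigl(\|v\|^2+\|(D-\theta I)\tau\|^2\bigr).
$$
On the feasible set, therefore,
$$
Q_0'=Q_0(x,1)+\rho E(v,\theta,\tau),\qquad E=\frac{\|v\|^2+\|(D-\theta I)\tau\|^2}{2\theta}. \tag{5.2}
$$

In the coordinates $(x,v,\theta,\tau)$, the right side of (5.2) does not depend on $\delta$, and the constraints extend smoothly to $\delta=0$. At $\delta=0$ they consist of the old constraints on $x$ and the equation $\theta x^Tv=0$. Since $\|x\|=1$ at feasible points, their gradients are independent wherever the old ones are.

Because $\sum_j\tau_j=1$, the nonnegative function $E$ vanishes exactly at the $N$ points $(0,j,e_j)$, where $e_j$ is the $j$th unit vector. Let $T_j$ be the open ball of radius $1/4$ about the $j$th point, within the affine space $\sum_j\tau_j=1$. Choose $\rho$ so that, on every $\partial T_j$, the value $\rho E$ exceeds the maximum of $|Q_0(x,1)|$ over the closures of the old wells.

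For each old well $O$, the set $O\times T_j$ then satisfies (W1)–(W3) at $\delta=0$, with the objective (5.2). For small $\delta>0$, (W1) and (W2) persist by compactness, and (W3) persists by the implicit function theorem. The resulting $MN$ wells are disjoint, and $\pi'=\theta\ge3/4$ on their closures. ∎

### 5.2. Proof of Theorem 1.2

The upper bound was proved in Section 3. For the lower bound, put $N=\lfloor n/(2k)\rfloor$. Then $N\ge3$, $N\ge3n/(8k)$ and $\lfloor(N^2-1)/2\rfloor\ge N^2/3$. Propositions 4.1 and 5.1, together with Lemma 4.1, provide two equality-constrained problems:

- one with two constraints, $2N+1\le4N$ variables and at least $N^2/3$ nondegenerate minimizers;
- one with three constraints, $5N+2\le6N$ variables and at least $N^3/3$ nondegenerate minimizers.

Write $k$ as a sum of twos and at most one three. Take the corresponding problems in disjoint sets of variables, and add their objectives. The result has $k$ constraints and at most $2kN\le n$ variables. It has at least
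$$
\Bigl(\frac N{\sqrt3}\Bigr)^k\ge\Bigl(\frac{\sqrt3\,n}{8k}\Bigr)^k\ge\Bigl(\frac n{5k}\Bigr)^k
$$
nondegenerate minimizers.

The span of its constraints contains a function with negative definite Hessian. Such functions form an open subset of the span, so the span has a basis $q_1,\dots,q_k$ of strictly concave quadratics. We use this basis as the constraints.

If there are fewer than $n$ variables, append a vector $u$ of new ones. Subtract $\|u\|^2$ from each $q_i$, and add a sufficiently large multiple of $\|u\|^2$ to the objective $q_0$. Each minimizer, extended by $u=0$, remains nondegenerate.

Finally, replace $q_0$ by $q_0+\gamma\sum_{i\ge1}q_i$. This increases every multiplier by $\gamma$ and leaves the Hessians of the Lagrangian at the minimizers unchanged. For large $\gamma$ all multipliers are positive, so the points are nondegenerate minimizers of (1.3).

The last assertion of the theorem follows by applying the same steps to the system of Proposition 4.1 alone. ∎

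## 6. Parametric problems with many branches

### 6.1. Proof of Theorem 1.1(c)

Take $q_0$ and $q=(q_1,\dots,q_k)$ on $\mathbb R^\nu$ from Theorem 1.2. Denote the minimizers it provides by $x_a$, and their multipliers by $\lambda_a$. Since the constraints are strictly concave, there is $\bar\lambda>0$ with $\nabla^2(q_0-\bar\lambda^Tq)$ positive definite. For a quadratic function $\phi$, let $\hat\phi(x,t)$ be the quadratic form that equals $t^2\phi(x/t)$ for $t\ne0$.

*The case $m=k$.* Take $f=\hat q_0$ and $c=\hat q$. At $t=0$ the origin is the only feasible point, and all gradients vanish there. The corank is $k$, every $y\ge0$ is a multiplier, and the SOSC holds for $y$ near $\bar\lambda$.

Along $(x(t),y(t))=(tx_a,\lambda_a)$, the Hessian of the Lagrangian is constant and the constraint Jacobian is $t$ times a fixed matrix of full row rank. Each of these curves is therefore a regular branch.

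*The case $m=k+1$.* Let $\lambda^0,\dots,\lambda^k$ be the vertices of a simplex in $\mathbb R^k$ whose interior contains $\bar\lambda$ and every $\lambda_a$. Put $\phi_i=q_0-(\lambda^i)^Tq$, and consider
$$
\underset{x,\sigma}{\text{minimize}}\quad\sigma\qquad\text{subject to}\quad\sigma-\hat\phi_i(x,t)\ge0,\quad i=0,\dots,k. \tag{6.1}
$$
At $t=0$ every constraint has gradient $(0,1)$ at the origin. So the corank is $k$, the MFCQ holds, and the multipliers form the unit simplex.

For a multiplier $y$, put $\lambda(y)=\sum_iy_i\lambda^i$. The directions in Definition 1.1 have $d_\sigma=0$, and on them the Hessian of the Lagrangian is $\nabla^2(q_0-\lambda(y)^Tq)$. Hence the SOSC holds near the multiplier $\bar y$ with $\lambda(\bar y)=\bar\lambda$.

At any KKT point for $t=0$, complementarity and Euler's identity give $\sigma=\sum_iy_i\hat\phi_i(x,0)=0$. Feasibility then gives $\sum_i\bar y_i\hat\phi_i(x,0)\le0$, so $x=0$. Thus the origin is the only KKT point.

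For each $a$, let $y_a>0$ be the multiplier with $\lambda(y_a)=\lambda_a$. Then
$$
x(t)=tx_a,\qquad\sigma(t)=t^2q_0(x_a),\qquad y(t)=y_a
$$
is a curve of KKT pairs on which every constraint is active. The rows of the constraint Jacobian are $(-t\nabla\phi_i(x_a)^T,1)$. They are independent at $t=1$, because the $\lambda^i$ are affinely independent and the gradients $\nabla q_1(x_a),\dots,\nabla q_k(x_a)$ are linearly independent. Scaling the first $\nu$ columns gives the first inequality in (1.2) for $t\le1$.

A null vector $(d,d_\sigma)$ satisfies $d_\sigma=t\nabla\phi_i(x_a)^Td$ for all $i$. Averaging with the weights $y_a$ gives $d_\sigma=0$. Taking differences gives $\nabla q_i(x_a)^Td=0$ for $i=1,\dots,k$. The second inequality in (1.2) now follows from the nondegeneracy of $x_a$.

*The case $m>k+1$.* Append to (6.1) a vector $u$ of $m-k-1$ variables with constraints $u\ge0$, and add $\sum_iu_i$ to the objective. Every KKT point has $u=0$, with the new multipliers equal to one. The corank and all the other stated properties are preserved. ∎

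### 6.2. Consequences for path-following

One pass of Algorithm 5.1 of [12] produces at most one predictor point for each ordered pair of disjoint subsets of the active constraints. It therefore starts at most $3^m$ paths.

With $N=8$ in Proposition 4.1, problem (6.1) has $18$ variables, three constraints and at least $31>3^3$ regular branches. As $n$ grows, the fraction of the branches that such an enumeration can start tends to zero. This concerns the proposal to trace all paths. It does not affect the analysis in [12] of following one path under the assumptions made there.

Proposition 2.1 shows what a complete list of regular branches requires. It is enough to find the nondegenerate minimizers of (2.1) for each active set, treating the multiplier as an unknown. For fixed $m$ this list has length $O(n^k)$. For $k\ge2$, Theorem 1.1(c) shows that no list of smaller order can suffice.

## 7. Conclusion and future work

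The corank of the active constraints determines how the number of regular branches can depend on the dimension. Up to corank one, each active set carries at most five. From corank $k=2$ on, a single active set can carry a number of order $n^k$, even when the MFCQ holds and the SOSC holds on a relatively open set of multipliers. The same threshold separates the trust-region subproblem from its versions with two or more ellipsoids.

Several questions remain. We have not determined the leading constants, even for two ellipsoids. The upper bounds do not cover branches that violate (1.2). The examples satisfy the SOSC for some multipliers, and we make no claim about the count when it is required for all of them. Finally, the construction uses small perturbations and gives no lower bound on the distance between minimizers. It would be useful to know how many branches can be distinguished at a prescribed numerical tolerance.

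## References

[1] A. I. Barvinok. Feasibility testing for systems of real quadratic equations. *Discrete & Computational Geometry*, 10:1–13, 1993.

[2] D. Bienstock. A note on polynomial solvability of the CDT problem. *SIAM Journal on Optimization*, 26:488–498, 2016.

[3] I. M. Bomze, W. Schachinger, and R. Ullrich. The complexity of simple models: a study of worst and typical hard cases for the standard quadratic optimization problem. *Mathematics of Operations Research*, 43:651–674, 2018.

[4] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[5] M. R. Celis, J. E. Dennis, and R. A. Tapia. A trust region strategy for nonlinear equality constrained optimization. In *Numerical Optimization 1984*, pages 71–82. SIAM, 1985.

[6] A. Degtyarev, I. Itenberg, and V. Kharlamov. On the number of components of a complete intersection of real quadrics. In *Perspectives in Analysis, Geometry, and Topology*, pages 81–107. Birkhäuser, 2012.

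[7] V. Guillemin and A. Pollack. *Differential Topology*. Prentice-Hall, 1974.

[8] A. F. Izmailov. Solution sensitivity for Karush-Kuhn-Tucker systems with non-unique Lagrange multipliers. *Optimization*, 59:747–775, 2010.

[9] H. T. Jongen, P. Jonker, and F. Twilt. Critical sets in parametric optimization. *Mathematical Programming*, 34:333–353, 1986.

[10] M. Kojima. Strongly stable stationary solutions in nonlinear programs. In *Analysis and Computation of Fixed Points*. Academic Press, 1980.

[11] V. Kungurtsev. Riemannian real-time optimization for robotics: active set SQP parametric pathfollowing. arXiv:2611.12766, 2026.

[12] V. Kungurtsev and M. Diehl. SQP methods for parametric nonlinear optimization. Preprint, July 2013.

[13] V. Kungurtsev and J. Jäschke. A predictor-corrector path-following algorithm for dual-degenerate parametric optimization problems. *SIAM Journal on Optimization*, 27:538–564, 2017.

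[14] J. M. Martínez. Local minimizers of quadratic functions on Euclidean balls and spheres. *SIAM Journal on Optimization*, 4:159–176, 1994.

[15] A. Morgan and A. Sommese. A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. *Applied Mathematics and Computation*, 24:101–113, 1987.

[16] J. Nie and K. Ranestad. Algebraic degree of polynomial optimization. *SIAM Journal on Optimization*, 20:485–502, 2009.

[17] D. Ralph and S. Dempe. Directional derivatives of the solution of a parametric nonlinear program. *Mathematical Programming*, 70:159–172, 1995.

[18] S. Sakaue, Y. Nakatsukasa, A. Takeda, and S. Iwata. Solving generalized CDT problems via two-parameter eigenvalues. *SIAM Journal on Optimization*, 26:1669–1694, 2016.

[19] A. Taati and M. Salahi. On local non-global minimizers of quadratic optimization problem with a single quadratic constraint. *Numerical Functional Analysis and Optimization*, 41, 2020.
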